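# Dimension, Depth or Lipschitz Constant: The Sample Complexity of Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching fits a velocity field by regression and generates samples by solving an ordinary differential equation. Sample complexity bounds for general networks convert regression error into Wasserstein error through a factor exponential in the Lipschitz constant $L$ of the network. This factor can be doubly exponential in the depth. We determine the true cost of the conversion. For ReLU networks of width $W\ge d^2$ and depth $D$ in dimension $d$, the worst-case sample complexity is, up to polynomial factors,

$$\exp\big(\Theta(\min\{d\log(1+L/d),\ D\log W\})\big).$$

The upper bound holds at every width, for sub-Gaussian data with no density or smoothness, and for any optimizer that reaches a small enough loss. The lower bound holds for Gaussian data and a realizable model with a strongly convex loss, trained by stochastic gradient descent or by exact empirical risk minimization. The same model needs only polynomially many samples when it is run with a stochastic sampler, so flow matching and diffusion are exponentially separated. For smooth activations such as GELU we obtain the rate $\widetilde O(\epsilon^{-4})$ with no Lipschitz factor, and show that its exponential dependence on depth is necessary.

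## 1 Introduction

Diffusion models and flow matching models are trained in the same way: a network is fitted by least squares to noisy copies of the data. They differ in how they draw samples. A diffusion model simulates a stochastic differential equation (SDE). A flow matching model (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023) solves an ordinary differential equation (ODE), which gives a deterministic map from noise to data.

For the SDE, the link between training and sampling is well understood. A small regression error gives a small sampling error for essentially any data distribution (Chen et al., 2023). The number of samples needed is polynomial in the size of the network (Gupta et al., 2024).

No such theorem is known for the ODE. The bound of Zhou and Liu (2025) is exponential in the dimension. Gaur et al. (2025) dispense with the empirical risk minimizer (ERM) and obtain the rate $\epsilon^{-4}$, with a prefactor exponential in the depth. Sahoo et al. (2026) obtain $\epsilon^{-2}$ for the ERM, with a prefactor proportional to the number of parameters. However, the last two results guarantee an error of $K\epsilon$, where $K$ is exponential in the Lipschitz constant of the network. Three different exponentials thus appear in the literature, and it has been unclear whether any of them is needed. This leads to the following question.

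*How many samples does flow matching need, as a function of the network, before a small training loss guarantees that the ODE generates the right distribution?*

We show that any one of the three exponentials suffices, and that one of them is unavoidable. The governing quantity is

$$\Gamma=\min\{\,d\log(1+L/d),\ D\log W\,\}.\tag{1}$$

Its first argument is of order $L$ when $L\le d$, and grows only logarithmically in $L$ afterwards. Our contributions are the following.

- **An upper bound for arbitrary data.** For ReLU networks, $e^{O(\Gamma)}$ times polynomially many samples suffice. In particular, the dependence on $L$ is polynomial in every fixed dimension and at every fixed depth. An exact minimizer is not required.
- **A matching lower bound.** A network can have regression error $e^{-\Omega(\Gamma)}$ and Wasserstein error of order $\sqrt d$. As a result, stochastic gradient descent (SGD) and ERM can both need $e^{\Omega(\Gamma)}$ samples on a realizable, strongly convex problem.
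- **An exponential separation from diffusion.** With $L=D=d$ and $W=d^2$, the same model needs $e^{\Omega(d)}$ samples under the ODE sampler and $\mathrm{poly}(d)$ samples under the SDE sampler.
- **The $\epsilon^{-4}$ rate without the factor $K$.** For GELU, SiLU and softplus networks with weights bounded by a constant, $W^{O(D)}\epsilon^{-4}$ samples suffice, up to polynomial and logarithmic factors. In high dimension $W^{\Omega(D)}$ samples are necessary.

### 1.1 Related Work

**Guarantees for flow matching.** The factor $K$ comes from the Grönwall estimates of Albergo and Vanden-Eijnden (2023) and Benton et al. (2024). Sharp rates are known for regular targets or specially built networks (Fukumizu et al., 2025; Stéphanovitch, 2026), and Chakraborty et al. (2026) treat intrinsically low-dimensional data. He et al. (2026) analyze gradient descent on wide two-layer networks and obtain a Wasserstein rate of about $n^{-1/(2d+4)}$. Our bounds apply to every network of a given size, and their exponent of $\epsilon$ does not depend on $d$.

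**Stability of deterministic samplers.** Li et al. (2024) prove total variation bounds under an extra assumption on the Jacobian error. They also show that $L^2$ accuracy alone does not control total variation, because a small error can round all samples to a fine grid. Such rounding is harmless in Wasserstein distance. Our lower bound begins with a Lipschitz version of it, and the new part is a cascade that amplifies the effect to macroscopic size. The networks use the sawtooth construction of Telgarsky (2016).

The closest upper bound is due to Huang et al. (2025). They control total variation at an early stopping time by interpolating between the $L^2$ error and a uniform bound on second derivatives. For smooth networks this already avoids a Grönwall factor. We use their interpolation idea in Lemma 4.4. Our version covers ReLU networks, needs no early stopping, and is nearly linear in the error for analytic activations. The use of maximal functions to compare flows in Lemma 4.3 goes back to Crippa and De Lellis (2008).

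## 2 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm of $L^q(dx)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**The probability path.** Let $Z\sim\pi_1$ be a data point and let $G\sim N(0,I_d)$ be independent of it. Put $T=\pi/2$, $\alpha_t=\sin t$ and $\sigma_t=\cos t$. For $t\in[0,T]$ define

$$X_t=\alpha_tZ+\sigma_tG,\qquad V_t=\dot X_t=\sigma_tZ-\alpha_tG,\qquad u_t(x)=\mathbb E[V_t\mid X_t=x].$$

For $t<T$, the variable $X_t$ has a smooth positive density $p_t$, and $\partial_tp_t+\nabla\cdot(p_tu_t)=0$. With $t$ uniform on $[0,T]$, the loss and the excess loss of a field $v$ are

$$\mathcal L(v)=\mathbb E|v(X_t,t)-V_t|^2,\qquad \mathcal E(v)=\mathcal L(v)-\mathcal L(u)=\mathbb E|v(X_t,t)-u_t(X_t)|^2.$$

The empirical loss $\widehat{\mathcal L}$ averages over $n$ independent triples $(Z,G,t)$.

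**The generative model.** We solve $\dot Y_t=v(Y_t,t)$ from $Y_0\sim N(0,I_d)$, and write $\hat\pi^v$ for the law of $Y_T$.

This is the linear path in other coordinates. Indeed, $sZ+(1-s)G=\varrho_sX_t$, where $\varrho_s^2=s^2+(1-s)^2$ and $\tan t=s/(1-s)$. On the linear path, the preconditioned field $(\dot\varrho_sx+v(x/\varrho_s,t))/\varrho_s$ has loss $T\mathcal L(v)$ and generates $\hat\pi^v$.

**Known conversions of loss into sampling error.** If $v$ is $L$-Lipschitz in $x$, the estimate of Benton et al. (2024) reads

$$W_2(\hat\pi^v,\pi_1)\le Te^{LT}\sqrt{\mathcal E(v)}.\tag{2}$$

The same field also defines the diffusion sampler

$$dY_t=\big((1+\alpha_t)v(Y_t,t)-\sigma_tY_t\big)dt+\sqrt{2\sigma_t}\,d\mathsf B_t,$$

where $\mathsf B$ is a Brownian motion. Its marginals are $p_t$ when $v=u$. In general, $\mathrm{KL}(p_S\,\|\,\mathrm{Law}(Y_S))\le2\mathcal E(v)/\sigma_S$ for $S<T$ (Chen et al., 2023; Albergo et al., 2025). Under the assumptions below, stopping at $\sigma_S=c\epsilon/\sqrt d$ and applying Pinsker's inequality gives $W_2$ error $\epsilon$ as soon as $\mathcal E(v)\le(\epsilon/2M)^C$. Here $M$ bounds the output of the network.

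**Problem statement.** We seek the corresponding threshold on $\mathcal E(v)$ for the ODE, and the number of samples needed to reach it.

## 3 Our Approach

For a model class $\mathcal F$ and a trained field $v\in\mathcal F$, define

$$\mathcal E^{\rm approx}=\inf_{v'\in\mathcal F}\mathcal E(v'),\qquad \mathcal E^{\rm opt}(v)=\widehat{\mathcal L}(v)-\inf_{v'\in\mathcal F}\widehat{\mathcal L}(v').$$

As in Gaur et al. (2025), we split the excess loss into approximation, optimization and statistical errors:

$$\mathcal E(v)\le3\mathcal E^{\rm approx}+2\mathcal E^{\rm opt}(v)+\mathcal E^{\rm stat}.\tag{3}$$

The statistical error is polynomial in the network size and decays like $1/n$. Any exponential cost therefore arises in passing from $\mathcal E(v)$ to $W_2$, and we analyze that step from both sides.

**Assumption 3.1 (Data).** $\mathbb E\exp(|Z|^2/4)\le2^d$.

This covers $N(0,I_d)$ and every distribution on $[0,1]^d$, including those with atoms or singular support. Any sub-Gaussian distribution satisfies it after rescaling. It is in force throughout.

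**Assumption 3.2 (Networks).** $\mathcal F\subseteq\mathcal N$, where $\mathcal N$ is the set of ReLU networks $v:\mathbb R^d\times[0,T]\to\mathbb R^d$ such that:

- there are at most $D$ hidden layers, each of width at most $W$;
- all weights and biases lie in $[-B,B]$;
- $v$ is $L$-Lipschitz in $x$, and $|v|\le M$.

We take $W\ge2$, $B,L\ge1$ and $M\ge\sqrt d$.

The output bound is mild, since the regression target has Gaussian tails beyond radius $C\sqrt d$. We write $P\le CD(W+d)^2$ for the number of parameters.

The last assumption is the one under which Gaur et al. (2025) analyze SGD. We use it only in statements about SGD.

**Assumption 3.3 (Polyak–Łojasiewicz condition, smoothness, bounded variance).** For a family $(v_\theta)$, the function $f(\theta)=\mathcal L(v_\theta)$ has a $\beta$-Lipschitz gradient and satisfies $|\nabla f|^2\ge2\mu(f-\inf f)$, with $0<\mu\le\beta$. The one-sample gradient is unbiased and has variance at most $\nu^2$.

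## 4 Theoretical Results

**Theorem 4.1 (Upper bound).** *Let $\epsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $C$, put*

$$\mathcal E_*=e^{-C\Gamma}\big(\epsilon/(2LM)\big)^C.$$

1. *Every $v\in\mathcal N$ with $\mathcal E(v)\le\mathcal E_*$ satisfies $W_2(\hat\pi^v,\pi_1)\le\epsilon$.*
2. *Suppose that*
$$n\ge e^{C\Gamma}\,\mathrm{poly}\big(L,M,W,D,\log(2B),1/\epsilon,\log(2/\delta)\big).$$
*Then, with probability at least $1-\delta$, every $v\in\mathcal F$ with $\mathcal E^{\rm approx}+\mathcal E^{\rm opt}(v)\le\mathcal E_*/6$ satisfies $W_2(\hat\pi^v,\pi_1)\le\epsilon$.*
3. *Let Assumption 3.3 hold, with $\inf_\theta\mathcal E(v_\theta)\le\mathcal E_*/2$. Run SGD as in Lemma 4.2 for $n\ge2A_0/(\delta\mathcal E_*)$ steps. The probability that its output lies in $\mathcal N$ and has $W_2$ error above $\epsilon$ is at most $\delta$.*

The bound is polynomial when $\Gamma=O(\log(dLW))$. Outside that range, the exponential factor is necessary.

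**Theorem 4.2 (Lower bound).** *There are absolute constants $c,C_0>0$ such that the following holds. Let $W\ge d^2$, $M\ge L\sqrt d$, $\Gamma\ge C_0\log(dLW)$ and $\pi_1=N(0,I_d)$.*

1. *Some $w\in\mathcal N$ has $\mathcal E(w)\le e^{-c\Gamma}$ and $W_2(\hat\pi^w,\pi_1)\ge\sqrt d/100$.*
2. *There is a family $(v_\theta)_{\theta\in\mathbb R}$ with $v_0=u$ and $\mathcal F=\{v_\theta:|\theta|\le1\}\subseteq\mathcal N$. Its loss is strongly convex and satisfies Assumption 3.3 with $\mu=1$, $\beta=3$ and $\nu^2=5$. Each of the following has $W_2$ error at least $\sqrt d/100$ with probability at least $0.99$:*
   - *any empirical risk minimizer over $\mathcal F$, if $n\le e^{c\Gamma}$;*
   - *the last iterate of one-pass SGD, from any starting point and with or without projection onto $[-1,1]$, if its step sizes are deterministic and the last one is at least $e^{-c\Gamma}$. This includes the schedule of Lemma 4.2 for every $n\le e^{c\Gamma}$.*

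*Both parts remain true if the ODE is solved by Euler's method with step size at most $1/L$.*

An error of order $\sqrt d$ is what one gets by always outputting the origin. Part 1 also shows that the approximation error in Theorem 4.1 must be exponentially small. By contrast, (3) and Section 2 show that the diffusion sampler succeeds on the same class with polynomially many samples.

We next consider a real activation $\phi$ that extends holomorphically to the strip $|\mathrm{Im}\,z|\le1$, with $|\phi'|\le C_\phi$ there for some $C_\phi\ge1$. GELU, SiLU, softplus and tanh all qualify. Define $\mathcal N_\phi$ like $\mathcal N$, with activation $\phi$ and no constraint on the Lipschitz constant.

**Theorem 4.3 (Smooth activations).** *Let $A=B(C_\phi BW)^D$. Constants may depend on $\phi$.*

1. *Theorem 4.1 holds for $\mathcal N_\phi$ with the threshold*
$$\mathcal E_*=\frac{c\,\epsilon^4}{dM^4A^2\log^3(2MA/\epsilon)},$$
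*and with the sample size $A^2\epsilon^{-4}\,\mathrm{poly}\big(M,W,D,\log\frac{2B}{\epsilon\delta}\big)$ in part 2.*
2. *For GELU, SiLU and softplus, parts 1 and 2 of Theorem 4.2 hold for $\mathcal N_\phi$ with $\Gamma'=\min\{d,D\log W\}$ in place of $\Gamma$, provided that $W\ge d^2$, $M\ge d^{3/2}$ and $\Gamma'\ge C_0\log W$.*

The proofs rest on five lemmas. The first two are standard, and versions of them appear in Sahoo et al. (2026), Karimi et al. (2016) and Gaur et al. (2025).

**Lemma 4.1 (Statistical Error).** *Let $\mathcal F$ be a subset of $\mathcal N$ or $\mathcal N_\phi$. With probability at least $1-\delta$, inequality (3) holds for all $v\in\mathcal F$ with*

$$\mathcal E^{\rm stat}=\frac{CM^2PD\log^2(2BWdn/\delta)}{n}.$$

**Lemma 4.2 (Optimization Error).** *Under Assumption 3.3, SGD with one fresh sample per step and step sizes $\eta_i=2/(\mu i+2\beta)$, $i\ge0$, satisfies $\mathbb Ef(\theta_n)-\inf f\le A_0/n$, where*

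$$A_0=\max\{2\beta(f(\theta_0)-\inf f)/\mu,\ 2\beta\nu^2/\mu^2\}.$$

In the next two lemmas, $v$ is any continuous field that is bounded by $M$ and $L$-Lipschitz in $x$. We write $r_t=v(\cdot,t)-u_t$.

**Lemma 4.3 (Stability through Dimension).** *If $\mathcal E(v)\le(1+L/d)^{-Cd}(\epsilon/(2LM))^C$, then $W_2(\hat\pi^v,\pi_1)\le\epsilon$.*

**Proof Outline.** Suppose the learned and exact trajectories are at distance $\Delta$. Replace $v$ at the learned point by its average over a ball of radius $(d/L)\Delta$. This costs $d\Delta$, whereas Grönwall's argument pays $L\Delta$. The average of $r_t$ over that ball is at most $(1+L/d)^d$ times a maximal function at the exact point, which the loss controls.

It remains to bound how much the exact flow stretches distances, with no regularity of the data. Since $\nabla u_t+\tan t\,I$ is positive semidefinite, its trace bounds its top eigenvalue. Along a trajectory, the trace integrates to a change of log-density. The details are in Appendix C.

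For the next lemma, define the average curvature

$$\mathcal C(v)=\frac1T\int_0^T\sigma_t^2\sum_{i=1}^d\int p_t\,|\partial_i^2v_i|\ dt.$$

For piecewise linear fields, $|\partial_i^2v_i|$ is understood as a measure.

**Lemma 4.4 (Stability through Depth).**

1. *$W_1(\hat\pi^v,\pi_1)\le CM\,(d\,\mathcal E(v))^{1/4}\,(dM+dL+\mathcal C(v))^{1/2}$.*
2. *If $v\in\mathcal N$, then $\mathcal C(v)\le dL(W+1)^D$.*
3. *If $v\in\mathcal N_\phi$, then $W_1(\hat\pi^v,\pi_1)\le CMA\sqrt{d\,\mathcal E(v)}\,\log\big(e^2+M\sqrt{d/\mathcal E(v)}\big)$.*

**Proof Outline.** We transport a test function along the learned flow. Its gradient may become enormous, but its values change by at most $M(T-t)$. Integration by parts moves the derivative onto $p_tr_t$. We then bound that derivative by interpolating between $\|p_tr_t\|_1$ and higher derivatives, which the architecture controls. The details are in Appendix D.

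**Lemma 4.5 (A Cascade That the Loss Does Not Detect).** *Let $\pi_1=N(0,I_d)$, $d\ge4$ and $m=\lfloor(d-1)/2\rfloor$. Let $J$ be an integer with*

$$2^J\ge144d\qquad\text{and}\qquad320\,J\,4^{J/m}\le L.\tag{4}$$

*There is a field $w$, which is $L$-Lipschitz in $x$ and bounded by $L\sqrt d/8$, such that*

$$\mathcal E(w)\le dL^24^{-J}\qquad\text{and}\qquad W_1(\hat\pi^w,\pi_1)\ge\sqrt d/64.$$

*The field neither depends on nor moves the last coordinate. The $W_1$ bound already holds for the first $d-1$ coordinates, and also for Euler's method with step size at most $1/L$. For each integer $b\ge1$, the field is computed by a ReLU network with entries in $[-1,1]$, width at most $Cd4^b$ and depth at most $C(1+(J+\log L)/b)$.*

**Proof Outline.** Split the coordinates into two groups. A field of size about $L2^{-J}$ draws each group close to a grid of mesh about $2^{-J}$. A Gaussian vector is exponentially unlikely to have a whole group this close to the grid. The network can therefore tell generated points from training points.

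While one group is close to its grid, the network moves the other group to a grid twice as coarse. The groups then exchange roles. Each stage acts at the scale of the signal that triggers it, so the Lipschitz constant does not grow. After $J$ stages the mesh is of order one. The details are in Appendix E.

Appendix F combines these lemmas to prove the three theorems.

## 5 Conclusion

The worst-case sample complexity of flow matching is exponential in $\Gamma$. The Grönwall factor is far too large in low dimension and at small depth. When the dimension, the depth and the Lipschitz constant are all large, however, no polynomial bound is possible. In that regime the training loss certifies the stochastic sampler but not the deterministic one.

The results have three limits.

- The upper and lower bounds match only up to constants in the exponent, and we have not optimized the power of $\epsilon$ for ReLU networks.
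- We do not prove that SGD minimizes a general nonconvex loss. The optimization error is either an input to the theorem or is controlled by Assumption 3.3.
- The lower bound uses a designed family of networks. It does not say that training from random initialization finds such a field.

By Lemma 4.4, the failure can occur only when the average curvature is very large. Whether standard training keeps that quantity polynomial is an open question.

# Appendix

Throughout, put $R^2=|Z|^2+|G|^2=|X_t|^2+|V_t|^2$. Assumption 3.1 gives

$$\mathbb Ee^{R^2/4}\le e^{2d},\qquad\mathbb P(R>s)\le e^{2d-s^2/4},\qquad\mathbb ER^2\le8d,\qquad\mathbb ER^4\le Cd^2.\tag{5}$$

Auxiliary and cited results are collected in Appendix G.

## A Proof of Lemma 4.1

Fix $v^*\in\mathcal F$ with $\mathcal E(v^*)\le\mathcal E^{\rm approx}+1/n$. Let $R_0^2=8d+4\log(2n^2/\delta)$ and $M_1=M+R_0$. By (5), $\mathbb P(R>R_0)\le\delta/(2n^2)$. Hence all $n$ samples have $R\le R_0$ with probability at least $1-\delta/2$.

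Define the truncated loss difference

$$g_v=\big(|v-V_t|^2-|v^*-V_t|^2\big)\mathbf 1_{R\le R_0}=(v-v^*)\cdot(v+v^*-2V_t)\,\mathbf 1_{R\le R_0}.$$

Then $|g_v|\le4M_1^2$ and $\mathbb Eg_v^2\le8M_1^2(\mathcal E(v)+\mathcal E(v^*))$. By Cauchy–Schwarz,

$$|\mathbb Eg_v-\mathcal E(v)+\mathcal E(v^*)|\le CM^2/n.\tag{6}$$

By induction over layers, changing each parameter by at most $\gamma$ changes the output on $|x|\le R_0$ by at most $\gamma R_0(CBWd)^{CD}$. So $\mathcal F$ contains a $1/n$-net, for the supremum norm on that set, of log-cardinality at most $H=CPD\log(2BWdn/\delta)$.

Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, every $v$ in the net satisfies

$$\mathbb Eg_v-\widehat{\mathbb E}g_v\le\tfrac12\big(\mathcal E(v)+\mathcal E(v^*)\big)+CM_1^2H/n,$$

where $\widehat{\mathbb E}$ is the sample average. Passing from any $v\in\mathcal F$ to its nearest net point changes $g_v$ uniformly by at most $CM_1/n$. By (6), it changes $\mathcal E(v)$ by at most $CM_1^2/n$. The inequality therefore extends to all of $\mathcal F$.

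On the intersection of the two events, $\widehat{\mathbb E}g_v=\widehat{\mathcal L}(v)-\widehat{\mathcal L}(v^*)\le\mathcal E^{\rm opt}(v)$. Apply (6), rearrange, and use $M_1^2\le CM^2\log(2n/\delta)$. ∎

## B Proof of Lemma 4.2

Let $a_i=\mathbb Ef(\theta_i)-\inf f$ and $k=i+2\beta/\mu\ge2$, so that $\eta_i=2/(\mu k)\le1/\beta$. Smoothness and the variance bound, followed by the Polyak–Łojasiewicz inequality, give

$$a_{i+1}\le a_i-\frac{\eta_i}2\mathbb E|\nabla f(\theta_i)|^2+\frac{\beta\eta_i^2\nu^2}2\le\Big(1-\frac2k\Big)a_i+\frac{A_0}{k^2}.$$

The bound $a_i\le A_0/k$ holds at $i=0$. If it holds at $i$, then $a_{i+1}\le A_0(k-1)/k^2\le A_0/(k+1)$. ∎

## C Proof of Lemma 4.3

The field $u$ is smooth on $\mathbb R^d\times[0,T)$, and $\int_0^T\mathbb E|u_t(X_t)|dt<\infty$. By Lemma G.3(1), the equation $\dot\xi_t=u_t(\xi_t)$ with $\xi_0=Y_0$ almost surely has a solution on $[0,T)$, and $\xi_t\sim p_t$. The path has finite length almost surely, so it has a limit $\xi_T\sim\pi_1$.

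Put $\Delta_t=|Y_t-\xi_t|$. For almost every $t$,

$$\dot\Delta_t\le L\Delta_t+|r_t(\xi_t)|.\tag{7}$$

This gives (2). If $L\le d$, then $L\le2d\log(1+L/d)$, and the lemma follows.

Assume from now on that $L>d$. Define $S$ by $\sigma_S=d/L$, so that $L(T-S)\le\pi d/2$. Let $q\in(0,1)$ be a parameter to be chosen.

**Step 1: stretching by the exact flow.** We have $u_t(x)=(\mathbb E[Z\mid X_t=x]-\alpha_tx)/\sigma_t$. Differentiating Bayes' formula gives

$$\nabla u_t(x)+\tan t\,I=\alpha_t\sigma_t^{-3}\,\mathrm{Cov}(Z\mid X_t=x)\succeq0.$$

Thus $a_t=\nabla\cdot u_t(\xi_t)+d\tan t$ is nonnegative and is at least the top eigenvalue of $\nabla u_t(\xi_t)$. The continuity equation gives $\frac d{dt}\log p_t(\xi_t)=-\nabla\cdot u_t(\xi_t)$. Since $p_0\le1$,

$$\exp\int_0^Sa_t\,dt=\frac{p_0(\xi_0)}{p_S(\xi_S)\,\sigma_S^d}\le\frac{(L/d)^d}{p_S(\xi_S)}.\tag{8}$$

By Cauchy–Schwarz and (5),

$$\mathbb E\,p_S(\xi_S)^{-1/2}=\int\sqrt{p_S}\le\big(\mathbb Ee^{|X_S|^2/4}\big)^{1/2}(4\pi)^{d/4}\le e^{2d}.\tag{9}$$

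**Step 2: regularity near most points.** Let $\Lambda=2d+\log(2L/q)$. Call $(x,t)$ *good* if $t\le S$ and $\mathbb E[e^{R^2/4}\mid X_t=x]\le e^\Lambda$. For each $t\le S$, Markov's inequality shows that $(\xi_t,t)$ fails to be good with probability at most $q/(2L)$.

Fix a good point, and write $\mathbb E_x$ for expectation given $X_t=x$. Jensen's inequality gives $\mathbb E_xe^{R^2/(4\Lambda)}\le e$. Therefore

$$\mathbb E_xR\le2\sqrt\Lambda,\qquad\mathbb E_x\big[R^je^{R/\sqrt\Lambda}\big]\le C\Lambda^{j/2}\quad(0\le j\le3).$$

With $\zeta=-h\cdot G/\sigma_t$, Bayes' formula reads

$$p_t(x+h)=p_t(x)\,e^{-|h|^2/(2\sigma_t^2)}\,\mathbb E_xe^\zeta,\qquad u_t(x+h)=\frac{\mathbb E_x[V_te^\zeta]}{\mathbb E_xe^\zeta}-h\tan t.$$

Let $|h|\le\sigma_t/\sqrt\Lambda$. Then $|\zeta|\le R/\sqrt\Lambda$, so $\mathbb E_xe^\zeta\ge e^{-2}$. For $j\le2$, the $j$-th directional derivatives in $h$ of the numerator and denominator are at most $C\Lambda^{(j+1)/2}\sigma_t^{-j}$ and $C\Lambda^{j/2}\sigma_t^{-j}$ respectively. By the quotient rule and $\sigma_t\ge1/L$, the second directional derivatives of $u_t$ are at most $C\Lambda^{3/2}L^2$ on this ball.

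Set $\rho=c\Lambda^{-3/2}L^{-2}$ with $c$ small. For all $|h|\le2\rho$ we obtain

$$p_t(x+h)\ge e^{-3}p_t(x),\qquad|u_t(x+h)-u_t(x)-\nabla u_t(x)h|\le|h|.\tag{10}$$

**Step 3: replacing $L$ by $d$.** Let $\mathcal M$ be the centered maximal operator, and put

$$H_t=p_t^{-1/2}\,\mathcal M\big(\sqrt{p_t}\,|r_t|\big).$$

By continuity, $H_t\ge|r_t|$. By Lemma G.3(2),

$$\mathbb E\int_0^TH_t(\xi_t)\,dt\le\int_0^T\big\|\mathcal M(\sqrt{p_t}\,|r_t|)\big\|_2\,dt\le C^d\sqrt{\mathcal E(v)}.\tag{11}$$

Let $(x,t)$ be good, and let $0<\Delta=|y-x|\le\rho$. Let $\mathbb B$ be the ball with center $y$ and radius $(d/L)\Delta$. It lies in the ball with center $x$ and radius $(1+d/L)\Delta\le2\Delta$, whose volume is $(1+L/d)^d$ times larger. We compare averages over $\mathbb B$.

- The average of $v(\cdot,t)$ is within $d\Delta$ of $v(y,t)$, by the Lipschitz bound.
- The average of $u_t$ is within $2\Delta$ of $u_t(x)+\nabla u_t(x)(y-x)$, by (10).
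- The average of $|r_t|$ is at most $e^{3/2}(1+L/d)^dH_t(x)$, by (10) and the volume ratio.

Together these give

$$|v(y,t)-u_t(x)-\nabla u_t(x)(y-x)|\le(d+2)\Delta+5(1+L/d)^dH_t(x).$$

Put $b_t=a_t+d+2$ when $(\xi_t,t)$ is good, and $b_t=L$ otherwise. Use the last display at good times and (7) at all other times. For almost every $t$ with $\Delta_t\le\rho$,

$$\dot\Delta_t\le b_t\Delta_t+5(1+L/d)^dH_t(\xi_t).\tag{12}$$

**Step 4: conclusion.** Apply Markov's inequality to Step 2, (9) and (11). With probability at least $1-3q$, all of the following hold:

- the times $t\le S$ at which $(\xi_t,t)$ is not good have total length at most $1/L$;
- $1/p_S(\xi_S)\le e^{4d}q^{-2}$;
- $\int_0^TH_t(\xi_t)\,dt\le C^d\sqrt{\mathcal E(v)}/q$.

On this event, (8) and $a_t\ge0$ give $\exp\int_0^Tb_t\,dt\le(CL/d)^dq^{-2}$. Grönwall's inequality in (12) shows that, until $\Delta_t$ first reaches $\rho$,

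$$\Delta_t\le\Delta_*:=(CL/d)^{2d}q^{-3}\sqrt{\mathcal E(v)}.$$

If $\Delta_*<\rho$, it never reaches $\rho$, and so $\Delta_T\le\Delta_*$. Also $|Y_T|\le|Y_0|+2M$, so $\mathbb E\Delta_T^4\le CM^4$. Hence

$$W_2^2(\hat\pi^v,\pi_1)\le\Delta_*^2+CM^2\sqrt q.$$

Choose $q=c(\epsilon/M)^4$, so that the last term is at most $\epsilon^2/2$. Both $q$ and $\rho$ are then at least a fixed power of $\epsilon/(2LM)$. Since $L>d$, we also have $(CL/d)^{2d}\le(1+L/d)^{C'd}$. With a large enough constant, the hypothesis of the lemma gives $\Delta_*<\min\{\rho,\epsilon/2\}$. ∎

## D Proof of Lemma 4.4

**A transport inequality.** We first show that

$$W_1(\hat\pi^v,\pi_1)\le\int_0^T\Big(\mathbb E|r_t(X_t)|+2M\sigma_t\sum_i\|\partial_i(p_tr_{t,i})\|_1\Big)dt.\tag{13}$$

Let $\psi$ be 1-Lipschitz, and let $\Phi_t$ be the flow of $v$ from time $t$ to time $T$. The function $g(x,t)=\psi(\Phi_t(x))$ is Lipschitz and is constant along trajectories of $v$. So $\partial_tg+v\cdot\nabla g=0$ wherever $g$ is differentiable, which is almost everywhere. Since $X_t$ has a density for $t<T$, the chain rule gives

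$$\mathbb E\psi(Z)-\mathbb E\psi(Y_T)=\int_0^T\mathbb E\big[(\partial_tg+V_t\cdot\nabla g)(X_t,t)\big]dt=-\int_0^T\!\!\int p_t\,r_t\cdot\nabla g\,dx\,dt.$$

Write $g=\psi+(g-\psi)$. The first part contributes at most $\mathbb E|r_t(X_t)|$ at time $t$. The second part satisfies $|g-\psi|\le M(T-t)\le2M\sigma_t$, and we integrate it by parts in each coordinate. There are no boundary terms, because $p_tr_{t,i}$ and $\partial_i(p_tr_{t,i})$ are integrable by Lemma G.1. Kantorovich duality proves (13).

Below, $f_i=p_tr_{t,i}=p_tv_i-p_tu_{t,i}$.

**Part 1.** Apply Taylor's formula with step $h>0$ in direction $i$, and integrate over $x$. This gives

$$\|\partial_if_i\|_1\le\frac2h\|f_i\|_1+\frac h2\|\partial_i^2f_i\|_1,$$

where the last norm denotes the total mass of a measure. By the product rule and Lemma G.1,

$$\|\partial_i^2f_i\|_1\le\frac{C(M+L)}{\sigma_t^2}+\int p_t|\partial_i^2v_i|.$$

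Sum over $i$, use $\sum_i\|f_i\|_1\le\sqrt d\,\mathbb E|r_t(X_t)|$, and optimize over $h$:

$$\sigma_t\sum_i\|\partial_if_i\|_1\le C\big(\sqrt d\,\mathbb E|r_t(X_t)|\big)^{1/2}\Big(dM+dL+\sigma_t^2\sum_i\int p_t|\partial_i^2v_i|\Big)^{1/2}.$$

Insert this into (13) and apply Cauchy–Schwarz in $t$. The first term of (13) is absorbed, because $\mathcal E(v)\le CM^2$.

**Part 2.** Restrict the network to a line in direction $i$. Each hidden layer splits each affine piece into at most $W+1$ pieces, so there are at most $(W+1)^D$ pieces. The slope of $v_i$ jumps by at most $2L$ at each breakpoint. On the line, $\sup p_t\le\frac12\int|\partial_ip_t|\,dx_i$. Integrating over the other coordinates gives

$$\int p_t|\partial_i^2v_i|\le L(W+1)^D\|\partial_ip_t\|_1\le L(W+1)^D/\sigma_t.$$

Multiply by $\sigma_t^2$, sum over $i$ and average over $t$.

**Part 3.** Move one input coordinate by a complex number $z$ with $|z|\le1/A$. By induction, each preactivation in layer $l$ moves by at most $B(C_\phi BW)^{l-1}|z|\le1$, and so stays in the strip. Each output moves by at most $1$. Cauchy's estimate gives $|\partial_i^jv_i|\le2Mj!A^j$.

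By the Leibniz rule and Lemma G.1,

$$\|\partial_i^kf_i\|_1\le CM(k+1)!\,(A/\sigma_t)^k.$$

Apply Lemma G.3(3) on each line, and Hölder's inequality across lines. For $k\ge2$,

$$\sigma_t\|\partial_if_i\|_1\le CkA\,M^{1/k}\big(\mathbb E|r_{t,i}(X_t)|\big)^{1-1/k}.$$

The average of $\mathbb E|r_{t,i}(X_t)|$ over $i$ and $t$ is at most $\sqrt{\mathcal E(v)/d}$. Jensen's inequality and (13) therefore give

$$W_1(\hat\pi^v,\pi_1)\le CkMA\sqrt{d\,\mathcal E(v)}\,\big(M\sqrt{d/\mathcal E(v)}\big)^{1/k}+C\sqrt{\mathcal E(v)}.$$

Take $k=\lceil\log(e^2+M\sqrt{d/\mathcal E(v)})\rceil$. ∎

## E Proof of Lemma 4.5

For Gaussian data, $X_t$ and $V_t$ are independent standard Gaussian vectors. Hence $u=0$ and $\mathcal E(w)=\mathbb E|w(G,t)|^2$.

**Step 1: the field.** Choose disjoint sets $I_0,I_1\subseteq\{1,\dots,d-1\}$ of size $m\ge d/4$, and write $I_j=I_{j\bmod2}$. Put

$$h_j=2^{j-J},\qquad\kappa=4^{-J/m}/64.$$

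Condition (4) gives $J\ge10$ and $\kappa L\ge5J$. For $0\le j\le J$, define the triangle wave

$$s_j(x)=\mathrm{dist}\big(\min\{|x|,2^J\},\,h_j\mathbb Z\big)-h_j/4.$$

It is 1-Lipschitz and bounded by $h_j/4$. On $[-2^J,2^J]$ its zeros are the odd multiples of $h_j/4$, and $|s_j|$ is the distance to the nearest zero. For the equation $\dot x=s_j(x)$, these zeros are alternately attracting and repelling.

Define time windows by $t_0=0$ and $t_{j+1}=t_j+\tau_j+\kappa h_j$, where

$$\tau_0=\tau_1=\frac{4(J+1/\kappa)}L,\qquad\tau_j=\frac4{\kappa L}\quad(j\ge2).$$

Then $t_{J+1}\le5J/(\kappa L)+2\kappa<T$. Let $\omega_j(t)=(\min\{t-t_j,\,t_{j+1}-t\})_+$. The gates are $g_j=\omega_j$ for $j=0,1$, and

$$g_j(x,t)=\min\Big\{\omega_j(t),\ \Big(\kappa h_j-\frac1m\sum_{i\in I_{j-1}}|s_{j-1}(x_i)|\Big)_+\Big\}\qquad(2\le j\le J).$$

For $g\ge0$, let $\mathrm{clip}(s,g)=\frac12(|s+g|-|s-g|)$, which is the projection of $s$ onto $[-g,g]$. Define

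$$w_i(x,t)=\frac L2\sum_{j=0}^J\mathbf 1_{i\in I_j}\,\mathrm{clip}\big(s_j(x_i),\,g_j(x,t)\big).$$

At any time, at most one index $j$ is active. Each gate is $m^{-1/2}$-Lipschitz in $x$ and affects $m$ outputs, and clip is 1-Lipschitz in each argument. Hence $w$ is $L$-Lipschitz in $x$. During window $j$ we have $|w|\le L\sqrt d\,h_j/8$.

**Step 2: the loss is small.** Let $\varphi$ be the standard normal density. By unimodality, $\sum_{k\in\mathbb Z}\varphi(x+kh)\le1/h+\varphi(0)\le2/h$ for $h\le1$. Apply this with $h=h_j/2$, and note that $|s_j|=h_j/4$ outside $[-2^J,2^J]$. The variable $U=|s_j(G_1)|/h_j$ then satisfies

$$\mathbb P(U\le a)\le8a\quad\text{for all }a\ge0.\tag{14}$$

Consequently $\mathbb Ee^{-U/(2\kappa)}\le16\kappa$ and $\mathbb EU\ge1/16$.

For $j\ge2$, the event $g_j(G,t)>0$ forces a sum of $m$ independent variables satisfying (14) to be less than $2\kappa m$. By Chernoff's bound, its probability is at most

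$$(16e\kappa)^m\le(64\kappa)^m=4^{-J}.$$

For $j\le1$ we have $h_j\le2^{1-J}$. In both cases $\mathbb E|w(G,t)|^2\le dL^24^{-J}$.

**Step 3: the flow passes through every gate.** By (14) and Chebyshev's inequality, the following holds with probability at least $1-9d2^{-J}$:

$$|Y_{0,i}|\le2^J-2\quad\text{and}\quad|s_j(Y_{0,i})|\ge2^{-J}h_j\qquad(j\in\{0,1\},\ i\in I_j).$$

On this event we prove by induction on $j$ that

$$|s_j(Y_{t_{j+1},i})|\le\kappa h_j\qquad\text{for all }i\in I_j.\tag{15}$$

During window $j$ only the group $I_j$ moves, and its coordinates cannot cross a zero of $s_j$. The total displacement of a coordinate is thus at most $\sum_jh_j/2\le1$. So it stays in the range where the waves are periodic.

Let $\gamma=\kappa h_j/2$. Call $[t_j+\gamma,\,t_{j+1}-\gamma]$ the core of window $j$; it has length $\tau_j$. On the core, $g_j\ge\gamma$. For $j\le1$ this is immediate. For $j\ge2$ it follows from (15) for $j-1$, because the group $I_{j-1}$ is at rest and $\kappa h_j-\kappa h_{j-1}=\gamma$.

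Fix $i\in I_j$. The coordinate lies between a repelling zero of $s_j$ and an adjacent attracting zero. Its distance $y$ from the repelling zero satisfies

$$\dot y=\tfrac L2\min\{y,\ h_j/2-y,\ g_j\}\ge0.$$

For $j\le1$ it starts from $y_0\ge2^{-J}h_j$. For $j\ge2$, (15) places the coordinate within $\kappa h_{j-2}$ of an odd multiple of $h_{j-2}/4$. The zeros of $s_j$ are even multiples of $h_{j-2}/4$. So in this case $y_0\ge h_{j-2}/8=h_j/32\ge\gamma$.

On the core, $\dot y\ge\frac L2\min\{y,\gamma\}$ until $y$ reaches $h_j/2-\gamma$. This takes time at most

$$\frac2L\Big(\log_+\frac\gamma{y_0}+\frac1\kappa\Big)\le\frac{\tau_j}2.$$

From then until the end of the window, $|s_j|\le\gamma$. This proves (15).

The argument also covers Euler's method with step size at most $1/L$. One step moves a coordinate by at most $|s_j|/2$, so it crosses no zero and multiplies $y$ by at most $3/2$. On steps that start in the core, the interpolated path therefore satisfies $\dot y\ge\frac L3\min\{y,\gamma\}$ until the target is reached. These steps last at least $\tau_j-1/L\ge\frac34\tau_j$ in total, which is enough.

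**Step 4: the generated law is far from the target.** The function $\psi(x)=m^{-1/2}\sum_{i\in I_J}|s_J(x_i)|$ is 1-Lipschitz, and $h_J=1$. By Step 2, $\mathbb E\psi(Z)\ge\sqrt m/16$. By (15) and (4),

$$\mathbb E\psi(Y_T)\le\sqrt m\,\big(\kappa+\tfrac94d2^{-J}\big)\le\sqrt m/32.$$

Hence $W_1(\hat\pi^w,\pi_1)\ge\sqrt m/32\ge\sqrt d/64$.

**Step 5: the network.** For $0\le j\le2J+1$, let $y_{i,j}=\mathrm{dist}(\min\{|x_i|,2^J\},h_j\mathbb Z)$. Then

$$y_{i,2J+1}=\min\{|x_i|,2^J\},\qquad y_{i,j'}=\mathrm{dist}(y_{i,j},h_{j'}\mathbb Z)\quad(j'<j).$$

On the range $[0,h_j/2]$ of $y_{i,j}$, the last map has $2^{j-j'}$ affine pieces, with slopes $\pm1$. So one hidden layer with $O(2^b)$ neurons per coordinate computes $y_{i,j-1},\dots,y_{i,j-b}$ from $y_{i,j}$.

A bounded number of further layers compute the gates and clipped waves for these $b$ levels, and add them to a running sum. The time, the running sum and the finest level computed so far are carried forward using $z=z_+-(-z)_+$. Repeating this block computes $2w/L$ with width $O(d2^b)$ and depth $O(1+J/b)$. The weights are $O(1)$ and the biases are $O(2^J)$.

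Multiply the first-layer weights and all biases by $2^{-J}$. By positive homogeneity, this multiplies the output by $2^{-J}$. Append $O(1+(J+\log L)/b)$ layers, with weights at most $2^b$, that multiply by $2^JL/2$. The network now computes $w$, and its entries are bounded by an integer $Q=O(2^b)$.

Finally, prepend a layer that holds the positive and negative parts of the inputs. Add a neuron of constant value $1$ to each layer, so that the other biases become weights. Replace each neuron by $Q$ copies and divide its outgoing weights by $Q$. All entries now lie in $[-1,1]$, and the width is $O(d4^b)$. ∎

## F Final Theoretical Results

### Proof of Theorem 4.1

If the minimum in (1) is attained by its first argument, part 1 is Lemma 4.3. Otherwise, Lemma 4.4(1,2) and Lemma G.2 show that

$$\mathcal E(v)\le(W+1)^{-2D}\big(\epsilon/(2LM)\big)^C$$

suffices, since $d\le M^2$. As $(W+1)^{2D}\le e^{4D\log W}$, part 1 follows.

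For part 2, choose $n$ so that Lemma 4.1 gives $\mathcal E^{\rm stat}\le\mathcal E_*/2$. The logarithms are absorbed into the polynomial, because $\Gamma\le L$. Then (3) gives $\mathcal E(v)\le\mathcal E_*$.

For part 3, Lemma 4.2 and Markov's inequality give $\mathcal E(v_{\theta_n})\le\mathcal E_*$ with probability at least $1-\delta$. Now apply part 1. ∎

### Proof of Theorem 4.2

**Part 1.** Put $J=\lfloor c_1\Gamma\rfloor$ and $b=\lfloor\frac18\log_2W\rfloor$. We first fix a small $c_1\le1/1600$, and then take $C_0$ large. The hypothesis $\Gamma\ge C_0\log(dLW)$ gives $d,D\ge C_0$ and $2^J\ge(dL)^{20}$.

Let $y=J/m$, so that $y\le4c_1\log(1+L/d)$. Then

$$320\,J\,4^y\le d\cdot320\,y\,4^y\le d\,(e^{400y}-1)\le L,$$

and (4) holds. The network of Lemma 4.5 has width at most $CW^{3/4}\le W$ and depth at most $C+Cc_1D\le D$. Thus $w\in\mathcal N$ and $\mathcal E(w)\le dL^24^{-J}\le2^{-J}$. Since $W_2\ge W_1$, part 1 follows.

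**Part 2.** Let $\lambda=2^{J/6}$, so that $\mathcal E(w)\le\lambda^{-6}$. Choose $c$ so that $e^{c\Gamma}\le\sqrt\lambda$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi(s)=1$ for $|s|\ge1$. With $\mathbf e_d$ the last basis vector, define

$$v_\theta=\theta\,\mathbf e_d+\chi(\lambda\theta)\,w.$$

Then $v_0=u$. Only the output layer depends on $\theta$, and $v_\theta\in\mathcal N$ for $|\theta|\le1$.

Since $w_d=0$, we have $\mathcal E(v_\theta)=\theta^2+\chi(\lambda\theta)^2\mathcal E(w)$. Its second derivative is $2+O(\lambda^{-4})$, which lies in $[1,3]$. The one-sample gradient is

$$2(\theta-V_{t,d})+2\lambda\chi'(\lambda\theta)\;w\cdot\big(\chi(\lambda\theta)w-V_t\big).\tag{16}$$

The second term is independent of $V_{t,d}\sim N(0,1)$, and its second moment is at most $C\lambda^2dL^2\mathcal E(w)\le1$. So Assumption 3.3 holds with the stated constants.

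If $|\theta|\ge1/\lambda$, the first $d-1$ coordinates follow the field $w$. The error is then at least $\sqrt d/64$, for the exact flow and for Euler's method. It remains to show that each algorithm rarely returns $|\theta|<1/\lambda$.

*SGD.* Let $\eta$ be the last step size. Condition on everything except the coordinate $V_{t,d}$ of the last sample. By (16), the last iterate before projection is Gaussian with standard deviation $2\eta$. Projection does not affect the event $|\theta_n|<1/\lambda$. Its probability is therefore at most $1/(\lambda\eta)\le\lambda^{-1/2}\le0.01$.

*ERM.* Let $\bar V\sim N(0,1/n)$ be the sample mean of $V_{t,d}$, and let $\bar\theta$ be its projection onto $[-1,1]$. Up to an additive constant,

$$\widehat{\mathcal L}(v_\theta)=(\theta-\bar V)^2+\Psi(\theta),\qquad|\Psi|\le\Xi:=\widehat{\mathbb E}\big[|w|^2+2|w\cdot V_t|\big].$$

Here $\mathbb E\Xi\le\mathcal E(w)+2\sqrt{\mathcal E(w)}\le3\lambda^{-3}$. Any minimizer $\hat\theta\in[-1,1]$ satisfies

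$$(\hat\theta-\bar\theta)^2\le(\hat\theta-\bar V)^2-(\bar\theta-\bar V)^2\le2\Xi.$$

It follows that

$$\mathbb P(|\hat\theta|<1/\lambda)\le\mathbb P(|\bar V|<2/\lambda)+\mathbb P(2\Xi>\lambda^{-2})\le\frac{2\sqrt n+6}\lambda\le0.01.\qquad∎$$

### Proof of Theorem 4.3

**Part 1.** If $\mathcal E(v)\le\mathcal E_*$ and $c$ is small, Lemma 4.4(3) gives the $W_1$ bound required by Lemma G.2. The statements about samples and SGD then follow from Lemmas 4.1 and 4.2, as in Theorem 4.1.

**Part 2.** Apply Lemma 4.5 with $J=\lfloor c_1\Gamma'\rfloor$, $L=1280J\le d$ and $b$ as above. Since $J\le m$ and $2^J\ge W^{20}\ge(dL)^{20}$, condition (4) holds. The resulting ReLU network has width $W'\le CW^{3/4}$ and depth $D'\le CJ/\log W$.

Each of the three activations satisfies

$$|\phi(z)-z_+|\le1,\qquad\phi(z)-\phi(-z)=z\qquad(z\in\mathbb R).$$

Replace every ReLU by $z\mapsto\phi(Nz)/N$, and call the resulting field $\tilde w$. Take $N$ to be a large enough power of $2^b$ with $\log N=O(J)$. Induction over layers gives

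$$\sup|\tilde w-w|\le\sqrt d\,(2W')^{D'+1}/N\le e^{-2L}.$$

The field $\tilde w$ is a $\phi$-network whose inputs and biases have been multiplied by $N$, and whose output has been divided by $N$. By the identity above, a layer with $2^b$ copies of $\phi(z)$ and $\phi(-z)$ multiplies $z$ by $2^b$ using weights $\pm1$. So $O(J/b)$ initial layers produce $Nx$, $Nt$ and the constant $N$. Two extra neurons per layer carry that constant forward and supply the biases. For small $c_1$, this shows that $\tilde w\in\mathcal N_\phi$.

We have $\mathcal E(\tilde w)\le2dL^24^{-J}+2e^{-4L}\le2^{-J}$. Since $w$ is $L$-Lipschitz, the flows of $w$ and $\tilde w$ differ by at most $Te^{(T-2)L}$. The first $d-1$ coordinates of $\hat\pi^{\tilde w}$ therefore have $W_1$ error at least $\sqrt d/100$. The field $\tilde w$ neither depends on nor moves the last coordinate, so the proof of Theorem 4.2(2) applies to it. ∎

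## G Intermediate Lemmas

**Lemma G.1 (Derivatives of the path).** *For $t<T$ and $k\ge0$,*

$$\|\partial_i^kp_t\|_1\le\sqrt{k!}\,\sigma_t^{-k},\qquad\|\partial_i^k(p_tu_{t,i})\|_1\le CM\,k!\,\sigma_t^{-k}.$$

*Proof.* Let $\varphi_t$ be the density of $N(0,\sigma_t^2I_d)$. With $\mathrm{He}_k$ the $k$-th Hermite polynomial,

$$\|\partial_i^k\varphi_t\|_1=\sigma_t^{-k}\,\mathbb E|\mathrm{He}_k(G_1)|\le\sqrt{k!}\,\sigma_t^{-k}.$$

Now differentiate the identities

$$p_t=\mathbb E\,\varphi_t(\cdot-\alpha_tZ),\qquad p_tu_{t,i}=\sigma_t\mathbb E[Z_i\varphi_t(\cdot-\alpha_tZ)]+\alpha_t\sigma_t\partial_ip_t,$$

and use $\mathbb E|Z_i|\le\sqrt{8d}\le3M$. ∎

**Lemma G.2 (From $W_1$ to $W_2$).** *Let $|v|\le M$ and $\epsilon\in(0,1)$. If $W_1(\hat\pi^v,\pi_1)\le c\epsilon^2/(M\sqrt{\log(2M/\epsilon)})$, then $W_2(\hat\pi^v,\pi_1)\le\epsilon$.*

*Proof.* Let $(Y,Z)$ be an optimal coupling for $W_1$. The flow moves each point by at most $2M$. So (5) gives $\mathbb P(|Y-Z|>2M+2s)\le2e^{2d-s^2/4}$ and $\mathbb E|Y-Z|^4\le CM^4$. By Cauchy–Schwarz,

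$$\mathbb E|Y-Z|^2\le(2M+2s)\,W_1(\hat\pi^v,\pi_1)+CM^2e^{d-s^2/8}.$$

Take $s=CM\sqrt{\log(2M/\epsilon)}$. ∎

**Lemma G.3 (Cited results).**

1. *(Ambrosio et al., 2008, Proposition 8.1.8.) Let $(p_t)_{t\le S}$ be a weakly continuous curve of probability measures that solves the continuity equation with velocity $u$. Suppose that $u$ is locally bounded and locally Lipschitz in $x$, uniformly in $t$, and that $\int_0^S\int|u_t|\,dp_t\,dt<\infty$. Then the ODE with velocity $u$ has a solution on $[0,S]$ from $p_0$-almost every point, and its flow maps $p_0$ to $p_t$.*
2. *(Hardy–Littlewood; Stein, 1970, Chapter I.) Let $\mathcal Mf(x)$ be the supremum of the averages of $|f|$ over balls centered at $x\in\mathbb R^d$. Then $\|\mathcal Mf\|_2\le C^d\|f\|_2$.*
3. *(Kolmogorov's inequality in $L^1$; Stein, 1957.) If $k\ge2$ and $f,f^{(k)}\in L^1(\mathbb R)$, then $\|f'\|_1\le\frac\pi2\,\|f\|_1^{1-1/k}\,\|f^{(k)}\|_1^{1/k}$.*
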